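# LIPSCHITZ SELECTIONS FOR METRICALLY REGULAR SEMI-INFINITE CONSTRAINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a solution of a metrically regular semi-infinite system of linear inequalities and equalities can be chosen, locally, as a Lipschitz function of the right-hand side, with a constant comparable to the regularity modulus. For the Euclidean norm on the variables and the supremum norm on the right-hand sides, we prove that the infimum of such Lipschitz constants is at most 15 times the modulus, whatever the number of variables and constraints. The factor cannot be replaced by 1. For arbitrary norms on the variables and $m\ge1$ equalities, the worst factor has order $\sqrt m$. The Euclidean bound holds for every mapping with closed convex graph from a Hilbert space to the continuous functions on a compact space. For such mappings between two Hilbert spaces, the infimum equals the modulus. The results extend to strictly differentiable nonlinear systems.

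**Key Words.** Semi-infinite programming, metric regularity, Lipschitz selection, convex process, Bartle-Graves theorem.

**AMS Subject Classification.** 90C34, 49J53, 54C65, 46B80.

## 1 Introduction

This paper deals with single-valued solution maps of semi-infinite constraint systems. We compare the best Lipschitz constant of such a map with the modulus of metric regularity, and show that for Euclidean variables the two agree up to an absolute factor.

Let $G:X\rightrightarrows Y$ be a set-valued mapping between real Banach spaces and let $(\bar x,\bar y)\in\operatorname{gph}G$. The *regularity modulus* $\operatorname{reg}G(\bar x|\bar y)$ is the infimum of the numbers $\kappa>0$ such that

$$d(x,G^{-1}(y))\le\kappa\,d(y,G(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{1.1}$$

When it is finite, $G$ is called *metrically regular* at $\bar x$ for $\bar y$. A *local selection* of $G^{-1}$ is a function $\sigma$ on a neighborhood of $\bar y$ with $\sigma(\bar y)=\bar x$ and $\sigma(y)\in G^{-1}(y)$. We define the *selection modulus*

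$$\operatorname{sel}G(\bar x|\bar y):=\inf\{\lambda\mid G^{-1}\text{ has a }\lambda\text{-Lipschitz local selection}\},$$

with $\inf\emptyset=\infty$. The reference point is omitted when it is clear. For a function $e$, we write $\operatorname{lip}e(\bar x)$ for the infimum of its Lipschitz constants on neighborhoods of $\bar x$. Two classical facts will be used; see [5], [10].

**Theorem 1.1** (Robinson-Ursescu). *If $\operatorname{gph}G$ is closed and convex, then $\operatorname{reg}G(\bar x|\bar y)<\infty$ exactly when $\bar y$ is an interior point of the range of $G$.*

**Theorem 1.2** (Lyusternik-Graves). *If $\operatorname{gph}G$ is closed and $e:X\to Y$ satisfies $e(\bar x)=0$ and $\operatorname{lip}e(\bar x)=0$, then $\operatorname{reg}(G+e)(\bar x|\bar y)=\operatorname{reg}G(\bar x|\bar y)$.*

Our subject is the system in $\mathbb R^n$

$$a(t)^{\mathsf T}x\ge b(t)\quad(t\in T),\qquad p(s)^{\mathsf T}x=q(s)\quad(s\in S),\tag{1.2}$$

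where $T$ is a nonempty compact Hausdorff space, $a$ and $b$ are continuous, and $S$ is a set of $m$ elements disjoint from $T$. With $a$ and $p$ fixed, put

$$\mathbf F(x):=\{(b,q)\in\mathcal C(T,\mathbb R)\times\mathbb R^S\mid x\text{ solves (1.2)}\}.\tag{1.3}$$

Unless stated otherwise, $\|(b,q)\|=\max\{\|b\|_\infty,\|q\|_\infty\}$.

Cánovas, Dontchev, López and Parra [5] computed $\operatorname{reg}\mathbf F$ from the coefficients and identified its reciprocal with the distance to non-regularity. Moduli of feasible set mappings have since been studied in many settings; see, e.g., [4], [6]. These quantities measure how fast the feasible *set* moves. They do not say whether one feasible point can be assigned to each right-hand side so that the point moves at a comparable speed.

Two extreme cases are easy in the Euclidean norm. With inequalities alone, one moves along a single strictly feasible direction. With equalities alone, one uses the pseudoinverse. In both cases $\operatorname{sel}=\operatorname{reg}$. The two recipes do not combine, because a pseudoinverse step can violate the inequalities by an amount that the modulus does not control. The solution nearest to $\bar x$ is not a suitable choice either.

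**Example 1.3.** Consider $x_1+tx_2\ge b(t)$, $t\in[-1,1]$, at $\bar x=0$, $\bar b=0$. For $r>0$ and $0<\alpha<1$ let

$$b_0(t)=r(1-t^2),\qquad b_1(t)=\min\{b_0(t)+2r\alpha^2,\ r(1+\alpha t)\}.$$

The solutions of least Euclidean norm are $(r,0)$ and $(r,r\alpha)$, as the constraints $t=0$ and $t=\alpha$ show. Their distance is $r\alpha$, whereas $\|b_1-b_0\|_\infty\le2r\alpha^2$. Thus the least-norm solution is not Lipschitz on any neighborhood of $\bar b$. Yet $b\mapsto(\max b,0)$ is a 1-Lipschitz selection. □

The known general selection theorems give less than we need. The set-valued Bartle-Graves theorems of Borwein and Dontchev [3] and Dontchev [7] provide continuous selections with a Lipschitz estimate at the reference point only. Messerschmidt [12] obtains selections that are pointwise Lipschitz on a dense set. Constructions based on the Steiner point give Lipschitz selections in $\mathbb R^n$ [1, Chapter 9], at the price of a factor growing with $n$. The Steiner point itself has Lipschitz constant of order $\sqrt n$, and no rule that selects a point from every convex body does better [14].

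We show that convexity of the *graph* removes the dependence on the dimension. If $X$ is a Hilbert space and $\operatorname{gph}G$ is closed and convex, then

$$\operatorname{sel}G=\operatorname{reg}G\quad\text{when }Y\text{ is a Hilbert space},$$

$$\operatorname{reg}G\le\operatorname{sel}G\le15\operatorname{reg}G\quad\text{when }Y=\mathcal C(K,\mathbb R),\ K\text{ compact Hausdorff}.$$

The second statement covers (1.3). We know of no earlier dimension-free bound in either case.

Section 2 proves these estimates for mappings whose graph is a cone, and shows that some hypothesis on $Y$ is necessary. Section 3 treats convex graphs and the system (1.2), including non-Euclidean norms. Section 4 deals with nonlinear constraints.

## 2 Lipschitz selections of convex processes

Throughout, $H$ is a real Hilbert space. We set $C_Y=1$ if $Y$ is a Hilbert space, and $C_Y=15$ if $Y=\mathcal C(K,\mathbb R)$ with $K$ compact Hausdorff.

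**Theorem 2.1.** *Let $Y$ be a space of one of these two kinds. Let the graph of $\Phi:Y\rightrightarrows H$ be a closed convex cone, and suppose that for some $\kappa>0$*

$$d(0,\Phi(y))\le\kappa\|y\|\quad\text{for all }y\in Y.\tag{2.1}$$

*Then there is a $C_Y\kappa$-Lipschitz function $\sigma:Y\to H$ with $\sigma(0)=0$ and $\sigma(y)\in\Phi(y)$ for all $y$.*

Each $\Phi(y)$ contains a point of norm at most $\kappa\|y\|$, and nonnegative linear combinations of points of the graph stay in the graph. The proof builds the selection from such combinations.

We first reduce the problem to finite sets. Let $V\subset Y\setminus\{0\}$ be finite and nonempty, and put $V_0=V\cup\{0\}$. Functions on $V$ are always extended by zero at $0$. A function $x:V\to H$ is *admissible* if $x(v)\in\Phi(v)$ for all $v$. Given weights $w_{uv}>0$ on the unordered pairs of distinct points of $V_0$, define

$$\mathcal E(\varphi):=\sum_{\{u,v\}}w_{uv}\|\varphi(u)-\varphi(v)\|^2,\qquad D^2:=\sum_{\{u,v\}}w_{uv}\|u-v\|^2 .$$

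The following separation argument is borrowed from the theory of Lipschitz extension; see Ball [2], where Markov chains are also the main tool.

**Lemma 2.2.** *Suppose that for every $V$ and all positive weights there is an admissible $x$ with $\mathcal E(x)\le\lambda^2D^2$. Then $\Phi$ has a $\lambda$-Lipschitz selection on $Y$ vanishing at $0$.*

**Proof.** Fix $V$. Let $M$ be the set of vectors $(z_{uv})$ for which some admissible $x$ satisfies

$$z_{uv}\ge\|x(u)-x(v)\|^2-\lambda^2\|u-v\|^2\quad\text{for all pairs }\{u,v\}.$$

This set is convex. It is closed, because the pairs $\{0,v\}$ bound $x$ and we can pass to weak limits.

If $0\notin M$, there is $w$ with $\inf_{z\in M}\sum w_{uv}z_{uv}>0$. Since $M$ is stable under increasing coordinates, $w\ge0$. Since the coordinates are bounded below on $M$, the infimum stays positive when a small positive number is added to each $w_{uv}$. This contradicts the hypothesis. Hence some admissible $x$ is $\lambda$-Lipschitz on $V_0$.

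The sets $\{x\in\Phi(y)\mid\|x\|\le\lambda\|y\|\}$ are therefore nonempty and weakly compact. In their product over $y\in Y$, the functions that are $\lambda$-Lipschitz on a given $V_0$ form a nonempty closed set. These closed sets have the finite intersection property, so they have a common point. □

Let $L$ be the symmetric matrix on $\mathbb R^V$ given by

$$(L\varphi)(v)=\sum_{u\in V_0\setminus\{v\}}w_{uv}(\varphi(v)-\varphi(u)),$$

and write $\langle\varphi,\psi\rangle=\sum_{v\in V}\varphi(v)\psi(v)$. For real or complex functions,

$$\mathcal E(\varphi)=\langle\bar\varphi,L\varphi\rangle,\qquad|\langle\varphi,L\psi\rangle|\le\mathcal E(\varphi)^{1/2}\mathcal E(\psi)^{1/2}.\tag{2.2}$$

In particular, $L$ is positive definite.

**Proof of Theorem 2.1 when $Y$ is a Hilbert space.** Let $t$ be the largest eigenvalue of $L$. The matrix $B=I-L/t$ has nonnegative entries and spectrum in $[0,1)$. Hence

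$$L^{-1/2}=t^{-1/2}\sum_{j\ge0}\binom{2j}{j}4^{-j}B^j$$

has nonnegative entries.

Apply $L^{1/2}$ to the $Y$-valued function $v\mapsto v$ and call the result $z$. Choose $\xi(v)\in\Phi(z(v))$ with $\|\xi(v)\|\le\kappa\|z(v)\|$, and set $x=L^{-1/2}\xi$. The pair $(v,x(v))$ is a nonnegative combination of the pairs $(z(u),\xi(u))$, so $x$ is admissible. Using (2.2) in orthonormal coordinates of $H$ and of $Y$, we get

$$\mathcal E(x)=\sum_v\|\xi(v)\|^2\le\kappa^2\sum_v\|z(v)\|^2=\kappa^2D^2 .$$

Lemma 2.2 applies with $\lambda=\kappa$. □

The last equality is not available for the supremum norm. We replace the rows of $L^{-1/2}$ by the occupation times of a Markov chain, designed so that every 1-Lipschitz function on $V_0$ is represented with *bounded* coefficients. Denote by $\Theta$ the set of 1-Lipschitz functions $\theta:V_0\to\mathbb R$ with $\theta(0)=0$.

**Lemma 2.3.** *There is $h:V\to(0,\infty)$ such that $Lh>0$ on $V$, $\mathcal E(h)\le4D^2$, and*

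$$\mathcal E(\theta\eta)\le2\,\mathcal E(h\eta)\quad\text{for all }\theta\in\Theta\text{ and }\eta:V\to\mathbb C.\tag{2.3}$$

**Proof.** For $v\in V$ put $\rho(v)=\|v\|$ and $\gamma(v)=\sum_{u\in V_0\setminus\{v\}}w_{uv}\|u-v\|^2$. Then $\mathcal E(\rho)\le D^2$ and $\sum_v\gamma(v)\le2D^2$. Let $h$ minimize the coercive function

$$\tfrac12\mathcal E(h)-\sum_v\gamma(v)\log h(v)$$

subject to $h\ge\rho$. The optimality conditions are

$$Lh\ge\gamma/h>0,\qquad\langle Lh-\gamma/h,\ h-\rho\rangle=0 .$$

They give

$$\mathcal E(h)=\langle\rho,Lh\rangle+\sum_v\gamma(v)\Big(1-\frac{\rho(v)}{h(v)}\Big)\le D\,\mathcal E(h)^{1/2}+2D^2,$$

so $\mathcal E(h)^{1/2}\le2D$.

Write arguments as subscripts. Summing the identity

$$|h_u\eta_u-h_v\eta_v|^2=h_uh_v|\eta_u-\eta_v|^2+(h_u-h_v)(h_u|\eta_u|^2-h_v|\eta_v|^2)$$

with the weights $w_{uv}$ yields the standard ground state representation

$$\mathcal E(h\eta)=\sum_{\{u,v\}}w_{uv}h_uh_v|\eta_u-\eta_v|^2+\sum_{v\in V}h_v(Lh)_v|\eta_v|^2.\tag{2.4}$$

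Label each pair so that $h_u\le h_v$. Then $v\ne0$ and $|\theta_u|\le h_u\le(h_uh_v)^{1/2}$, whence

$$|\theta_u\eta_u-\theta_v\eta_v|\le(h_uh_v)^{1/2}|\eta_u-\eta_v|+\|u-v\|\,|\eta_v| .$$

Square this inequality and sum with the weights. Since $\gamma\le h\,Lh$, comparison with (2.4) gives (2.3). □

In the next lemma, (2.5) is a variance bound of the kind familiar from Kipnis and Varadhan [11]. The main point is the lower bound (2.6), which plays the part that Khinchin's inequality has in the linear theory.

**Lemma 2.4.** *There are a measure space $(\Omega,\mu)$ with $\mu(\Omega)\le4D^2$ and measurable functions $\ell_v\ge0$, $v\in V$, with the following property. For every $c\in\mathbb R^V$, the function $A_c:=\sum_vc(v)\ell_v$ satisfies*

$$\int A_c^2\,d\mu\le2\langle c,L^{-1}c\rangle,\tag{2.5}$$

$$|\langle c,\theta\rangle|\le5\int|A_c|\,d\mu\quad\text{for all }\theta\in\Theta.\tag{2.6}$$

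**Proof.** Take $h$ from Lemma 2.3. Consider the continuous-time Markov chain on $V$ that jumps from $v$ to $u\in V\setminus\{v\}$ at rate $w_{uv}h_u/h_v$, and is killed at $v$ at rate $(Lh)_v/h_v$. The total rate at $v$ is the diagonal entry $L_{vv}$. All killing rates are positive, so the lifetime is almost surely finite.

Let $P_v$ be the law of the chain started at $v$, and set

$$\mu:=\sum_vh_v(Lh)_v\,P_v,\qquad\ell_v:=\frac{\text{total time spent at }v}{h_v}.$$

Then $\mu(\Omega)=\mathcal E(h)\le4D^2$. Fix $c$. We divide the rest of the proof into three steps.

*Step 1. An energy identity.* For $\tau>0$ put

$$\chi_\tau(v):=\int e^{i\tau A_c}\,dP_v,\qquad\psi_\tau:=h(\chi_\tau-1).$$

The first holding time at $v$ is exponential with rate $L_{vv}$. Conditioning on the first transition therefore gives the Feynman-Kac equation

$$(L_{vv}h_v-i\tau c_v)\chi_\tau(v)=\sum_{u\in V\setminus\{v\}}w_{uv}h_u\chi_\tau(u)+(Lh)_v.\tag{2.7}$$

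Equivalently,

$$L\psi_\tau=i\tau\,c\,\chi_\tau.\tag{2.8}$$

It follows that

$$\mathcal E(\psi_\tau)=\langle h\bar\chi_\tau,L\psi_\tau\rangle-\langle h,L\psi_\tau\rangle=i\tau\sum_vh_vc_v|\chi_\tau(v)|^2+\sum_vh_v(Lh)_v(1-\chi_\tau(v)).$$

Taking real parts, we obtain

$$\mathcal E(\psi_\tau)=\int(1-\cos\tau A_c)\,d\mu.\tag{2.9}$$

*Step 2. Proof of (2.5).* As $\tau\to0$ we have $\chi_\tau\to1$. By (2.8), $\psi_\tau/\tau\to iL^{-1}c$, so $\mathcal E(\psi_\tau)/\tau^2\to\langle c,L^{-1}c\rangle$. Divide (2.9) by $\tau^2$ and apply Fatou's lemma.

*Step 3. Proof of (2.6).* Fix $\alpha\in[0,1]$ and let $\tau_k=25^{k+\alpha}$, $k\in\mathbb Z$. Write $\chi_k,\psi_k$ for the corresponding functions, and put $E_k=\mathcal E(\psi_k)^{1/2}$.

The right side of (2.7) is bounded in $\tau$. Hence $\chi_\tau(v)\to0$ as $\tau\to\infty$ whenever $c_v\ne0$, and we have the telescoping series

$$c=\sum_{k\in\mathbb Z}c\,(\chi_k^2-\chi_{k+1}^2).$$

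By (2.8), this gives

$$\langle c,\theta\rangle=\sum_k\Big\langle\theta(\chi_k-\chi_{k+1}),\ \frac{L\psi_k}{i\tau_k}+\frac{L\psi_{k+1}}{i\tau_{k+1}}\Big\rangle .$$

Since $h(\chi_k-\chi_{k+1})=\psi_k-\psi_{k+1}$, inequality (2.3) yields

$$\mathcal E(\theta(\chi_k-\chi_{k+1}))^{1/2}\le\sqrt2\,(E_k+E_{k+1}).$$

Put $r_k=E_k/\sqrt{\tau_k}$. From (2.2),

$$\begin{aligned}|\langle c,\theta\rangle|&\le\sqrt2\sum_k(E_k+E_{k+1})\Big(\frac{E_k}{\tau_k}+\frac{E_{k+1}}{\tau_{k+1}}\Big)\\&=\sqrt2\sum_k\Big(r_k^2+r_{k+1}^2+\frac{26}5r_kr_{k+1}\Big)\le\frac{36\sqrt2}5\sum_k\frac{\mathcal E(\psi_k)}{\tau_k}.\end{aligned}$$

Now integrate over $\alpha\in[0,1]$. Using (2.9) and the formula $\int_0^\infty(1-\cos\tau A)\tau^{-2}d\tau=\pi|A|/2$, we get

$$|\langle c,\theta\rangle|\le\frac{36\sqrt2}{5\log25}\int_0^\infty\frac{\mathcal E(\psi_\tau)}{\tau^2}\,d\tau=\frac{18\sqrt2\,\pi}{5\log25}\int|A_c|\,d\mu .$$

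The last constant is $4.96\ldots<5$. □

For $z\in[-1,1]^k$ and $\varepsilon\in\{-1,1\}^k$, let

$$\pi_\varepsilon(z):=\prod_{j=1}^k\frac{1+\varepsilon_jz_j}2 .$$

These numbers are nonnegative, they sum to 1, and $\sum_\varepsilon\pi_\varepsilon(z)\varepsilon=z$.

**Proof of Theorem 2.1 when $Y=\mathcal C(K,\mathbb R)$.** Fix $V$, the weights, and $\delta>0$. Choose a continuous partition of unity $\varphi_1,\dots,\varphi_k$ on $K$ and points $t_1,\dots,t_k\in K$ such that

$$v':=\sum_jv(t_j)\varphi_j\quad\text{satisfies}\quad\|v-v'\|\le\delta\quad\text{for all }v\in V.$$

Each function $\theta_j(v):=v(t_j)$ belongs to $\Theta$. By (2.6), $A_c\mapsto\langle c,\theta_j\rangle$ is a well-defined functional of norm at most 5 on a subspace of $L^1(\mu)$. The Hahn-Banach theorem gives a measurable $Z_j:\Omega\to[-1,1]$ with

$$v(t_j)=5\int Z_j\ell_v\,d\mu\quad\text{for all }v\in V.\tag{2.10}$$

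Put $Z=(Z_1,\dots,Z_k)$. For each $\varepsilon\in\{-1,1\}^k$, the function $y_\varepsilon=\sum_j\varepsilon_j\varphi_j$ has norm at most 1. Pick $\xi_\varepsilon\in\Phi(y_\varepsilon)$ with $\|\xi_\varepsilon\|\le\kappa$, and define

$$\xi:=5\sum_\varepsilon\pi_\varepsilon(Z)\xi_\varepsilon,\qquad x'(v):=\int\xi\,\ell_v\,d\mu .$$

By (2.10), the pair $(v',x'(v))$ is the combination of the pairs $(y_\varepsilon,\xi_\varepsilon)$ with the nonnegative coefficients $5\int\pi_\varepsilon(Z)\ell_v\,d\mu$. Hence $x'(v)\in\Phi(v')$.

Let $\zeta$ and $\phi$ be corresponding coordinates of $\xi$ and $x'$ in an orthonormal basis of the span of the $\xi_\varepsilon$. Applying (2.5) with $c=L\phi$ gives

$$\mathcal E(\phi)=\int\zeta A_{L\phi}\,d\mu\le\|\zeta\|_{L^2(\mu)}\,(2\mathcal E(\phi))^{1/2}.$$

Thus $\mathcal E(\phi)\le2\|\zeta\|_{L^2(\mu)}^2$. Summing over the coordinates,

$$\mathcal E(x')\le2\int\|\xi\|^2d\mu\le2\cdot25\kappa^2\cdot4D^2=200\kappa^2D^2 .$$

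Finally, add to $x'(v)$ an element of $\Phi(v-v')$ of norm at most $\kappa\delta$. The resulting function $x$ is admissible, and $\mathcal E(x)\le225\kappa^2D^2$ when $\delta$ is small. Lemma 2.2 completes the proof. □

One consequence concerns ordered spaces. Messerschmidt [13] discusses the problem of whether the following statement holds in every Banach space.

**Corollary 2.5.** *Let $C$ be a closed convex cone in a Hilbert space $H$ with $C-C=H$. Then there are Lipschitz functions $\sigma^\pm:H\to C$ with $y=\sigma^+(y)-\sigma^-(y)$ for all $y\in H$.*

**Proof.** Let $\Phi(y)=\{(x,x')\in C\times C\mid x-x'=y\}$. Theorem 1.1, applied to $\Phi^{-1}$ at the origin, and positive homogeneity give (2.1) for some $\kappa$. Theorem 2.1 applies. □

If the graph of $\Phi$ is a linear subspace, the least-norm selection is linear and no hypothesis on $Y$ is needed. For cones this is false, as a variant of Enflo's cube argument [8] shows.

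**Example 2.6.** Let $R=k^{1/4}$, and let $Y$ be $\mathbb R^k$ with unit ball $\operatorname{co}(B_2\cup RB_1)$, where $B_1,B_2$ are the unit balls of $\|\cdot\|_1,\|\cdot\|_2$. Define

$$\Phi(y)=\{(x,\beta)\in\mathbb R^k\times\mathbb R\mid\|x-y\|_1\le R\beta\},$$

with the Euclidean norm on $\mathbb R^k\times\mathbb R$. We have $(y,0)\in\Phi(y)$ always, and $(0,1)\in\Phi(y)$ for $y\in RB_1$. By convexity, (2.1) holds with $\kappa=1$.

Let $(x(\cdot),\beta(\cdot))$ be a $\lambda$-Lipschitz selection vanishing at 0, and let $y$ be uniformly distributed on $\{\pm k^{-1/2}\}^k$. Then $\beta(y)\le\lambda$, so

$$x(y)^{\mathsf T}y\ge1-R\lambda k^{-1/2}=1-\lambda/R .$$

Changing the sign of $y_j$ moves $y$ by at most $2/(R\sqrt k)$ in $Y$. Hence the mean of $x_j(y)y_j$ is at most $\lambda/(Rk)$. Summing over $j$ gives $1-\lambda/R\le\lambda/R$, that is, $\lambda\ge k^{1/4}/2$.

Every such $Y$ embeds isometrically in a space of continuous functions. So Theorem 2.1 does not extend to subspaces of $\mathcal C(K,\mathbb R)$ with any absolute constant. □

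## 3 Selection modulus of linear semi-infinite systems

We start with a known description of the regularity modulus for convex graphs. The argument is Robinson's [15].

**Lemma 3.1.** *If $G:X\rightrightarrows Y$ has convex graph, then $\operatorname{reg}G(\bar x|\bar y)$ is the infimum of the numbers $\kappa>0$ such that, for some $r>0$,*

$$d(\bar x,G^{-1}(y))\le\kappa\|y-\bar y\|\quad\text{whenever }\|y-\bar y\|\le r.\tag{3.1}$$

*In particular, $\operatorname{reg}G\le\operatorname{sel}G$.*

**Proof.** Taking $x=\bar x$ in (1.1) gives (3.1). Conversely, assume (3.1) with $(\bar x,\bar y)=(0,0)$. Let $\|y\|<r$ and $y'\in G(x)$ with $\delta:=\|y-y'\|>0$. Put $r'=r-\|y\|$ and $z=y+r'(y-y')/\delta$. Then $\|z\|\le r$ and $y=(r'y'+\delta z)/(r'+\delta)$. By convexity,

$$d(x,G^{-1}(y))\le\frac\delta{r'+\delta}\,d(x,G^{-1}(z))\le\frac{\|x\|+\kappa r}{r-\|y\|}\,\|y-y'\| .$$

The last fraction tends to $\kappa$ as $(x,y)\to(0,0)$. □

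**Theorem 3.2.** *Let $H$ be a Hilbert space, and let $Y$ be a Hilbert space or a space $\mathcal C(K,\mathbb R)$ with $K$ compact Hausdorff. If $G:H\rightrightarrows Y$ has closed convex graph, then at every point of the graph*

$$\operatorname{reg}G\le\operatorname{sel}G\le C_Y\operatorname{reg}G .$$

**Proof.** The first inequality is in Lemma 3.1. For the second, assume that $(\bar x,\bar y)=(0,0)$ and that (3.1) holds. Fix $\delta>0$, and let $\Phi:Y\rightrightarrows H\oplus\mathbb R$ have as its graph the closure of the convex cone

$$\{(\beta y,(\beta x,\delta\beta))\mid\beta\ge0,\ (x,y)\in\operatorname{gph}G\}.$$

For $y\ne0$, apply (3.1) to $y/\beta$ with $\beta=\|y\|/r$. This shows that $\Phi$ satisfies (2.1) with the constant $\kappa'=(\kappa^2+\delta^2/r^2)^{1/2}$. Theorem 2.1 provides a $C_Y\kappa'$-Lipschitz selection $(\sigma,\alpha)$ of $\Phi$ vanishing at 0.

For $y$ near 0 we have $\alpha(y)<\delta$. Then $(\sigma(y),y)$ is a limit of points of the sets $\beta\operatorname{gph}G$ with $0\le\beta\le1$. These sets lie in the closed set $\operatorname{gph}G$, so $\sigma$ is a local selection of $G^{-1}$. Let $\delta\to0$ and then $\kappa\to\operatorname{reg}G$. □

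We can now answer the question for the system (1.2).

**Theorem 3.3.** *Let $\mathbb R^n$ carry the Euclidean norm and let $(\bar x,(\bar b,\bar q))\in\operatorname{gph}\mathbf F$. Then*

$$\operatorname{reg}\mathbf F(\bar x|(\bar b,\bar q))\le\operatorname{sel}\mathbf F(\bar x|(\bar b,\bar q))\le15\operatorname{reg}\mathbf F(\bar x|(\bar b,\bar q)).\tag{3.2}$$

*If the right-hand sides are instead given the norm $(\|b\|_\infty^2+\|q\|_2^2)^{1/2}$, then $\operatorname{sel}\mathbf F=\operatorname{reg}\mathbf F$.*

**Proof.** The graph of $\mathbf F$ is closed and convex. With the maximum norm, the range space is $\mathcal C(T\cup S,\mathbb R)$, the points of $S$ being isolated. So (3.2) is a case of Theorem 3.2.

For the other norm, define $G$ with values in the Euclidean space $\mathbb R\times\mathbb R^S$ by

$$G^{-1}(\beta,q)=\mathbf F^{-1}(\bar b+\beta,q).$$

Theorem 3.2 and Lemma 3.1 give $\operatorname{sel}G=\operatorname{reg}G\le\operatorname{reg}\mathbf F$ at $(\bar x,(0,\bar q))$. If $\sigma$ is a local selection of $G^{-1}$, then

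$$(b,q)\mapsto\sigma\big(\max\nolimits_T(b-\bar b),\,q\big)$$

is a local selection of $\mathbf F^{-1}$ whose Lipschitz constant is no larger. Hence $\operatorname{sel}\mathbf F\le\operatorname{reg}\mathbf F$, and Lemma 3.1 gives equality. □

For the maximum norm, the two moduli can differ even with three inequalities and two equalities.

**Example 3.4.** For $M>0$, consider in Euclidean $\mathbb R^5$ the system

$$\begin{gathered}4x_1-2Mx_4-Mx_5\ge b_1,\qquad4x_2+2Mx_4-Mx_5\ge b_2,\qquad\tfrac4{\sqrt3}x_3+Mx_5\ge b_3,\\Mx_4=q_1,\qquad Mx_5=q_2,\end{gathered}$$

at the origin of the graph. Take $b\equiv1$. For $q=(1,1),(-1,1),(1,-1),(-1,-1)$ there are solutions whose first three coordinates are, respectively,

$$(1,0,0),\quad(0,1,0),\quad(\tfrac12,0,\tfrac{\sqrt3}2),\quad(0,\tfrac12,\tfrac{\sqrt3}2).$$

Convexity, homogeneity and Lemma 3.1 give $\operatorname{reg}\mathbf F\le(1+2/M^2)^{1/2}$.

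Let $\sigma$ be a $\lambda$-Lipschitz local selection. Since the graph is a cone, we may rescale $\sigma$ so that it is defined on the ball of radius 2. Let $u,v,z\in\mathbb R^3$ be its first three coordinates at $(b,q)=(1,(1,1))$, $(1,(-1,1))$ and $(2,(0,0))$, where $b$ is constant. Then

$$u_1\ge1,\quad v_2\ge1,\quad z_3\ge\tfrac{\sqrt3}2,\qquad\max\{\|u\|,\|v\|,\|z-u\|,\|z-v\|\}\le\lambda.\tag{3.3}$$

If $\lambda\le1$, then $u=(1,0,0)$ and $v=(0,1,0)$. This gives $\|z-u\|^2+\|z-v\|^2\ge1+2z_3^2\ge5/2$, a contradiction. By compactness, (3.3) forces $\lambda\ge\lambda_0$ for some $\lambda_0>1$ independent of $M$. Thus $\operatorname{sel}\mathbf F>\operatorname{reg}\mathbf F$ for large $M$. □

The best constant in (3.2) therefore lies in $(1,15]$. We do not know its value. For other norms on $\mathbb R^n$ there is no absolute constant, but there is a bound that depends only on the number of equalities.

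**Theorem 3.5.** *Let $\mathbb R^n$ carry an arbitrary norm, and the right-hand sides the maximum norm. At every point of $\operatorname{gph}\mathbf F$:*

(i) *if $m\le1$, then $\operatorname{sel}\mathbf F=\operatorname{reg}\mathbf F$;*

(ii) *if $m\ge1$, then $\operatorname{sel}\mathbf F\le5\sqrt m\,\operatorname{reg}\mathbf F$.*

*For each $m\ge1$ there are a system, a norm and a reference point with $\operatorname{reg}\mathbf F=1$ and $\operatorname{sel}\mathbf F\ge\sqrt{m/2}$.*

**Proof.** Let $\operatorname{reg}\mathbf F<\kappa<\infty$. For small $r>0$ and each $\varepsilon\in\{-1,1\}^m$, there is $\xi_\varepsilon$ with $\|\xi_\varepsilon\|\le\kappa$ and

$$\bar x+r\xi_\varepsilon\in\mathbf F^{-1}(\bar b+r,\bar q+r\varepsilon).$$

Put $\xi(z)=\sum_\varepsilon\pi_\varepsilon(z)\xi_\varepsilon$ and $\Gamma(\beta,q)=\beta\,\xi(q/\beta)$, with $\Gamma(0,0)=0$. By convexity,

$$\bar x+\Gamma(\beta,q)\in\mathbf F^{-1}(\bar b+b,\bar q+q)\quad\text{whenever }\|(b,q)\|\le\beta\le r .$$

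(i) Take $\beta=\|(b,q)\|$. For $m=0$, $\Gamma$ is $\beta$ times a fixed vector of norm at most $\kappa$. For $m=1$,

$$\Gamma(\beta,q)=\tfrac12(\beta+q)\xi_1+\tfrac12(\beta-q)\xi_{-1}.$$

In both cases the selection is $\kappa$-Lipschitz.

(ii) Take $\beta=2\|(b,q)\|$. For $\|z\|_\infty\le1/2$, the derivative of $\xi$ is

$$\xi'(z)y=\sum_\varepsilon\pi_\varepsilon(z)\Big(\sum_j\frac{\varepsilon_jy_j}{1+\varepsilon_jz_j}\Big)\xi_\varepsilon .$$

Under the probabilities $\pi_\varepsilon(z)$, the inner summands are independent, with mean zero and variances $y_j^2/(1-z_j^2)$. Hence $\|\xi'(z)y\|\le2\kappa\sqrt{m/3}\,\|y\|_\infty$.

On the convex cone $\|q\|_\infty\le\beta/2$, $\beta>0$, the derivative of $\Gamma$ in a direction $(\dot\beta,\dot q)$ is

$$\dot\beta\,\xi(z)+\xi'(z)(\dot q-\dot\beta z),\qquad z=q/\beta .$$

Since $\beta$ is a 2-Lipschitz function of $(b,q)$, the selection has Lipschitz constant at most $(2+4\sqrt{m/3})\kappa\le5\sqrt m\,\kappa$.

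The lower bound is the classical estimate for the projection constant of $\ell_1^m$ [9], in dual form. Give $\mathbb R^{2^m}$ the norm $\|\cdot\|_1$. Take the equalities $\sum_\varepsilon x_\varepsilon\varepsilon=q$ at $\bar x=0$, $\bar q=0$, together with one inactive inequality. The unit ball is mapped onto the unit cube, so $\operatorname{reg}\mathbf F=1$.

By Rademacher's theorem, a $\lambda$-Lipschitz local selection is differentiable in $q$ at some point. The derivative is a linear right inverse of norm at most $\lambda$. Call its rows $R_\varepsilon$, and let $\omega$ be a uniformly random sign vector. Taking the trace and using Khinchin's inequality with Szarek's constant $\sqrt2$ [16], we obtain

$$m=\sum_\varepsilon R_\varepsilon\varepsilon\le\sqrt m\sum_\varepsilon\|R_\varepsilon\|_2\le\sqrt{2m}\ \mathbb E\sum_\varepsilon|R_\varepsilon\omega|\le\sqrt{2m}\,\lambda .\qquad\square$$

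## 4 Nonlinear constraints

The selection modulus obeys the same perturbation estimate as the regularity modulus. The proof is the usual contraction argument.

**Proposition 4.1.** *Let $G:X\rightrightarrows Y$ have $\operatorname{sel}G(\bar x|\bar y)<\infty$. Let $e:X\to Y$ be Lipschitz near $\bar x$, with $e(\bar x)=0$ and $\operatorname{sel}G\cdot\operatorname{lip}e(\bar x)<1$. Then*

$$\operatorname{sel}(G+e)(\bar x|\bar y)\le\frac{\operatorname{sel}G}{1-\operatorname{sel}G\cdot\operatorname{lip}e(\bar x)} .$$

**Proof.** Choose $\lambda>\operatorname{sel}G$ and $\nu>\operatorname{lip}e(\bar x)$ with $\lambda\nu<1$. For small $r$, there is a $\lambda$-Lipschitz local selection $\sigma$ on the closed ball of radius $r/\lambda$ about $\bar y$, and $e$ is $\nu$-Lipschitz on the closed ball $U$ of radius $r$ about $\bar x$.

If $\|y-\bar y\|\le(1-\lambda\nu)r/\lambda$, then $x\mapsto\sigma(y-e(x))$ maps $U$ into itself and is a contraction with constant $\lambda\nu$. Its fixed point $x(y)$ satisfies $y\in(G+e)(x(y))$ and $x(\bar y)=\bar x$. It is Lipschitz in $y$ with constant $\lambda/(1-\lambda\nu)$. □

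For a metrically regular mapping with closed convex graph between Hilbert spaces, Theorem 3.2 now shows that Lipschitz local selections persist under every such perturbation with $\operatorname{reg}G\cdot\operatorname{lip}e(\bar x)<1$.

Finally, consider the system

$$f(t,x)\ge b(t)\quad(t\in T),\qquad g(s,x)=q(s)\quad(s\in S),\tag{4.1}$$

with continuous $f$ and $g$. Let $\mathbf N(x)$ be the set of $(b,q)\in\mathcal C(T,\mathbb R)\times\mathbb R^S$ for which $x$ solves (4.1). As in [5, Section 4], assume that $x\mapsto(f(\cdot,x),g(\cdot,x))$ is strictly differentiable at $\bar x$ as a function into this space.

**Corollary 4.2.** *Under this assumption, let $(\bar b,\bar q)\in\mathbf N(\bar x)$. Then Theorem 3.3 and parts (i) and (ii) of Theorem 3.5 hold with $\mathbf N$ in place of $\mathbf F$. In particular, for the Euclidean norm on $\mathbb R^n$ and the maximum norm on the right-hand sides,*

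$$\operatorname{reg}\mathbf N(\bar x|(\bar b,\bar q))\le\operatorname{sel}\mathbf N(\bar x|(\bar b,\bar q))\le15\operatorname{reg}\mathbf N(\bar x|(\bar b,\bar q)).$$

**Proof.** Let $\mathbf F$ be the mapping (1.3) whose coefficients are the gradients of $f(t,\cdot)$ and $g(s,\cdot)$ at $\bar x$. Up to a translation of the range space, $\mathbf N=\mathbf F+e$ with $e(\bar x)=0$ and $\operatorname{lip}e(\bar x)=0$. The regularity moduli of $\mathbf N$ and $\mathbf F$ coincide by Theorem 1.2. Their selection moduli coincide by Proposition 4.1, applied with $e$ and with $-e$. □
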